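# From Correction to Momentum: A Partial Calibration Approach to Optimal Federated Optimization under Step Asynchronism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated federated methods add a correction to every local gradient and scale it by a calibration rate $\lambda$. The rate $\lambda=0$ gives FedAvg and $\lambda=1$ gives SCAFFOLD. Wu et al. observed that intermediate and increasing rates can outperform both, but their bounds do not show why. We prove that the calibration rate acts as a momentum coefficient. On convex problems with gradient dissimilarity $B$, local gradient descent with $\lambda=1-1/(2B)$ and enough local steps needs $O(B\log(1/\epsilon))$ rounds, whatever the condition number. Both endpoints can require $\Omega(B^2\log(1/\epsilon))$ rounds. We extend the method to unequal step counts and show that an increasing rate handles additive heterogeneity and noise. With an accelerated local solver, its noiseless round complexity matches a lower bound for all deterministic first-order methods, including the dependence on the step counts.

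## 1 Introduction

Federated learning trains a shared model by alternating local gradient steps with aggregation at a server [2]. Devices differ in speed, so they complete different numbers of steps per round, which is called *step asynchronism*. They also hold different data, so their local models drift apart.

Wu et al. [1] address both difficulties with `FedaGrac`, which adds $\lambda$ times an estimated drift correction to each local gradient. The natural reading is that $\lambda=1$ is ideal and that smaller values only guard against a poor estimate. Their strongly convex analysis indeed fixes $\lambda=1$. Yet their neural network experiments favor intermediate rates, and an increasing rate beats every constant rate it is compared with.

Table 1 shows that a large effect of this kind already occurs on a noiseless quadratic whose two clients share a minimizer.

**Table 1.** Approximate asymptotic number of rounds per factor $e$ of accuracy on the instance of Theorem 1, for $B=100$ and $K\to\infty$ local steps. The values follow from Equation (3).

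| Calibration rate | Rounds |
|---|---|
| $\lambda=0$ (FedAvg) | 10,000 |
| $\lambda=99/101$ | 100 |
| $\lambda=1$ (SCAFFOLD) | 20,000 |

In this paper, we prove that this acceleration holds for general convex objectives and is the best possible. The main observation is that the correction measures the disagreement between moving averages of the clients' past models. The rate $\lambda$ sets the length of this memory.

Our contributions are the following.

1. We exhibit a quadratic on which `FedaGrac` is exactly the heavy-ball method, with momentum proportional to $\lambda$. Among constant parameter choices, only $1-\lambda=\Theta(1/B)$ can give the optimal rate (Theorem 1).
2. We design `FedCalM` (Federated Calibration as Momentum), which keeps the acceleration under unequal and time-varying step counts. With equal counts and constant parameters, its basic option is `FedaGrac` itself.
3. We prove last-iterate bounds for constant and increasing calibration rates (Theorem 2). Smoothness enters only through a term that vanishes as the step counts grow.
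4. We prove a lower bound for each term of the noiseless complexity (Theorem 3). The relevant speed of a population of clients is a power mean of order $-2$ of the step counts, with the slowest $1/B^2$ fraction removed.

**Table 2.** Rounds needed to reach distance $\epsilon$ from the solution set with exact gradients, omitting logarithms. The symbols are defined in Section 3.

| Method | Rounds |
|---|---|
| FedAvg [3] | $B^2\kappa+\sqrt\kappa\,G/(\mu\epsilon)$ |
| SCAFFOLD [3], FedLin [6], `FedaGrac` [1] | $\kappa$ |
| Accelerated gradient descent, ProxSkip [7] | $\sqrt\kappa$ |
| `FedCalM`, Option I | $B+\kappa/K_{[1]}+G/(\mu\epsilon)$ |
| `FedCalM`, Option II | $B+\sqrt\kappa/K_{[2]}+G/(\mu\epsilon)$ |
| Lower bound | $B+\sqrt\kappa/\hat K_B+\min\{G/(\mu\epsilon),\sqrt\kappa\}$ |

Section 2 reviews earlier work. Section 3 formulates the problem and isolates the role of $\lambda$. Sections 4 and 5 present the algorithm and its analysis, and Section 6 concludes. The proofs of the theorems are in the appendices.

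## 2 Related Work

**Data heterogeneity.** Under bounded dissimilarity, the standard bounds for FedAvg and FedProx scale as $B^2\kappa$ [3], [4]. SCAFFOLD [3] needs $\kappa$ rounds and ProxSkip [7] needs $\sqrt\kappa$. The latter is optimal without a similarity assumption [8], and a shared minimizer alone does not make local steps useful [9]. Faster rates are known under Hessian similarity [10], [11], which we do not assume. For clients with a shared minimizer, Anyszka et al. [12] obtain an unaccelerated rate governed by the conditioning of averaged Moreau envelopes.

**Computational heterogeneity.** FedNova [5] normalizes the local updates and FedLin [6] normalizes the stepsizes. Our treatment of unequal step counts builds on both ideas. Tyurin [13] studies when similarity or interpolation reduces the influence of slow workers, in a model that counts computation time instead of rounds.

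**Partial calibration.** Damped corrections also help SVRG in deep learning [14], and Khandelwal et al. [15] relate the difficulties of SCAFFOLD to the edge of stability. If local training is replaced by an exact projection, our basic iteration becomes Thao's relaxation of Douglas–Rachford splitting [16]. Fält and Giselsson [17] obtain a square-root speedup for a related relaxation on two subspaces, by a spectral argument. Our result covers nonlinear objectives and finitely many stochastic gradient steps.

The proof borrows from accelerated penalty methods [18], accelerated gradient sliding [19], and energy arguments for momentum under quadratic growth [20].

## 3 Preliminary and Problem Formulation

We consider $M$ clients with positive weights $\omega_i$ summing to one, and the problem

$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^M\omega_iF_i(x).\tag{1}$$

Its solution set $X_*$ is assumed nonempty. Write $F_*$ for the optimal value and $\operatorname{dist}(x)$ for the distance from $x$ to $X_*$.

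**Calibration with step asynchronism.** Client $i$ can afford at least $K_i\ge1$ gradient evaluations per round. We order the clients so that $K_1\le\dots\le K_M$ and define

$$K_{[r]}=\Big(\sum_i\omega_iK_i^{-r}\Big)^{-1/r},\qquad \hat K_B=\Big(\sum_{i\notin S_B}\omega_iK_i^{-2}\Big)^{-1/2},$$

where $S_B$ is the longest prefix of clients with total weight below $1/B^2$. Thus $K_{[1]}$ is the harmonic mean of the step counts.

In `FedaGrac`, each client starts from the global model and repeats

$$y\leftarrow y-\eta\big(g_i(y)+\lambda(\nu-\nu^{(i)})\big),\tag{2}$$

where $g_i$ is a stochastic gradient. The server then averages the local models with weights $\omega_i$. For equal step counts, $\nu^{(i)}$ is the average of client $i$'s gradients in the previous round, and $\nu=\sum_i\omega_i\nu^{(i)}$. We initialize these references at zero, whereas [1] uses full gradients.

**Assumptions.**

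**Assumption 1 (Smoothness and convexity).** Every $F_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Quadratic growth).** For some $\mu>0$, $F(x)-F_*\ge\frac\mu2\operatorname{dist}(x)^2$ for all $x$.

**Assumption 3 (Bounded variance).** Conditionally on the past, $\mathbb E g_i(x)=\nabla F_i(x)$ and $\mathbb E\|g_i(x)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 4 (Bounded dissimilarity).** For some $G\ge0$ and $B\ge1$,

$$\sum_i\omega_i\|\nabla F_i(x)\|^2\le G^2+B^2\|\nabla F(x)\|^2\quad\text{for all }x.$$

Assumption 2 is weaker than strong convexity of $F$. Assumption 4 is that of [3], and the case $G=0$ corresponds to the condition used in [1], [4]. We write

$$\kappa=L/\mu,\qquad D^2=2(F(x_0)-F_*)/\mu\ \ge\ \operatorname{dist}(x_0)^2.$$

**Key role of the calibration rate.** Let $s=1/B$ and $c=\sqrt{1-s^2}$. Consider two equally weighted clients on $\mathbb R^3$ with

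$$F_\pm(x)=\tfrac L2(sx_1\pm cx_2)^2+\tfrac\mu2x_3^2 .$$

**Theorem 1.** *Let $B\ge2$ and $\kappa\ge B^2$. This instance satisfies Assumptions 1–4 with $G=\sigma=0$. Run (2) from $(1,0,1)$ with any constant $\lambda\in[0,1]$, $\eta\in(0,1/L]$ and common step count $K$. Put $\rho=(1-\eta L)^K$ and $\xi=(1-\rho)/(K\eta L)$. The first coordinate $X_t$ of the global model $x_t$ obeys*

$$X_{t+1}=X_t-(1-\rho)s^2X_t+\lambda(1-\xi)c^2\,(X_t-X_{t-1}),\qquad X_{-1}=X_0.\tag{3}$$

*The convergence factor $\varrho=\limsup_t\|x_t\|^{1/t}$ satisfies*

$$1-\varrho\le\min\Big\{\frac{2}{(1-\lambda)B^2},\ \ 1-\lambda+\frac1{B^2}+\frac1{\sqrt\kappa}\Big\}.\tag{4}$$

*Proof.* See Appendix A. ∎

**Remark.** Equation (3) is the heavy-ball recursion. FedAvg has no momentum, while SCAFFOLD with long local runs has almost no friction and oscillates. For $\kappa\ge B^4$, both have $1-\varrho\le2/B^2$, however the constants $\eta\le1/L$ and $K$ are tuned. For large $B$, a rate of order $1/B$ forces $1-\lambda=\Theta(1/B)$.

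## 4 `FedCalM` algorithm

Algorithm 1 is controlled by a sequence of *memory lengths* $N_t$, with $N_{-1}=N_0=N$. A constant memory length corresponds to $\lambda=1-1/N$.

---

**Algorithm 1: Federated Calibration as Momentum (`FedCalM`)**

**Require:** $x_0$ and $(N_t)$. Let $r=1$ for Option I and $r=2$ for Option II. Set

$$\pi_i=\tfrac12\big(1+(K_{[r]}/K_i)^r\big),\qquad p_i=\omega_i\pi_i,\qquad q_i=0,\qquad u_i=x_0 .$$

In round $t=0,\dots,T-1$, put $\lambda_t=(N_t-1)/N_{t-1}$, $\gamma=1/N_t$ and $\tau_i=\gamma/(2\mu\pi_i)$.

**On client $i$:**

1. Pull $x_t$, choose any step count $K\ge K_i$, and set $y=z=x_t$.
2. *Option I.* Repeat $y\leftarrow y-\frac1K(\tau_ig_i(y)-\lambda_tq_i)$ for $K$ steps, then set $z=y$.
3. *Option II.* Let $\alpha_k=\frac{2k}{K(K+1)}$ and $A_k=\sum_{j\le k}\alpha_j$. For $k=1,\dots,K$, with $\theta=\alpha_k/A_k$:
   - $\xi_k=(1-\theta)y+\theta z$;
   - $\Gamma_k=\tau_i\,g_i\big((1-\gamma)u_i+\gamma\xi_k\big)-\lambda_tq_i$;
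   - $z\leftarrow x_t-\frac1{1+2A_k}\sum_{j\le k}\alpha_j\Gamma_j$, then $y\leftarrow(1-\theta)y+\theta z$.
4. Push $(y_i,z_i)=(y,z)$ and receive $\bar y$.
5. Set $q_i\leftarrow\lambda_tq_i+\bar y-y_i$ and $u_i\leftarrow(1-\gamma)u_i+\gamma y_i$.

**On the server:**

6. Broadcast $x_{t+1}=\sum_ip_iz_i$ and $\bar y=\sum_ip_iy_i$.

---

Note that $\sum_ip_i=1$ and $\pi_i\ge1/2$.

### 4.1 Calibrating with unequal step counts

The update (2) with a common stepsize can be unstable when the counts differ. Take equal weights, $F_1=\frac L2x^2$, $F_2=0$, $K_1=1$ and $\eta=1/L$. First and averaged gradients coincide here, so all four reference rules compared in [1] give

$$x_{t+1}=\tfrac12x_t-\tfrac14\lambda(K_2-1)x_{t-1}.$$

This recursion diverges once $\lambda(K_2-1)>4$. The analysis in [1] uses much smaller stepsizes.

The instability arises because the displacements produced by the corrections do not cancel at the server. Algorithm 1 maintains $\sum_ip_iq_i=0$, so they do. For constant $N$, Option I reads

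$$y\leftarrow y-\frac{\tau_i}{K}\big(g_i(y)+\lambda(\pi_i\nu-\nu^{(i)})\big),$$

where $\nu^{(i)}$ is the previous averaged gradient and $\nu=\sum_i\omega_i\nu^{(i)}$. For equal counts, $\pi_i=1$ and this is (2). Option I exchanges one vector in each direction per round and does not need to store $u_i$.

### 4.2 Reusing the memory in local training

The vector $u_i$ is a moving average of client $i$'s past local models. Option II evaluates gradients at a blend of $u_i$ and the current point, as in gradient sliding [19]. This divides the local smoothness constant by $N_t$. It also replaces the local loop by an accelerated one. Together, the two changes turn $\kappa/K_{[1]}$ into $\sqrt\kappa/K_{[2]}$.

## 5 Theoretical Convergence Analysis

### 5.1 Mathematical expression for Algorithm 1

Bold letters denote tuples of $M$ vectors, with inner product $\langle\mathbf a,\mathbf b\rangle=\sum_ip_i\langle a_i,b_i\rangle$. A single vector is identified with a constant tuple. The maps $P\mathbf a=\sum_ip_ia_i$ and $Q=I-P$ are complementary orthogonal projections. One round gives

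$$x_{t+1}=P\mathbf z_t,\qquad \mathbf q_{t+1}=\lambda_t\mathbf q_t-Q\mathbf y_t,\qquad N_t\mathbf u_{t+1}=(N_t-1)\mathbf u_t+\mathbf y_t .$$

Since $\mathbf q_0=Q\mathbf u_0=0$, induction yields

$$\mathbf q_t=-N_{t-1}\,Q\mathbf u_t.\tag{5}$$

The moving averages therefore disagree by only $\|\mathbf q_t\|/N_{t-1}$. Assumption 4 converts disagreement into distance from $X_*$ at the cost of a factor $B$ (Lemma 2). A memory of length $2B$ pays for this factor.

### 5.2 Upper bounds

**Theorem 2.** *Let Assumptions 1–4 hold. Choose $N$ and define $\Sigma$ by*

$$\text{Option I:}\quad N\ge\max\Big\{4,\,2B,\,\frac{\kappa}{K_{[1]}}\Big\},\qquad \Sigma^2=\frac{\sigma^2(1+\ln K_{[1]})}{K_{[1]}};$$

$$\text{Option II:}\quad N\ge\max\Big\{4,\,2B,\,\frac{3\sqrt\kappa}{K_{[2]}}\Big\},\qquad \Sigma^2=\frac{3\sigma^2}{K_{[1]}}.$$

*(a) (Constant rate.) If $N_t=N$ for all $t$, then*

$$\mathbb E\operatorname{dist}(x_T)^2\le4D^2e^{-T/(16N)}+\frac{48G^2}{\mu^2N^2}+\frac{32\Sigma^2}{\mu^2N}.$$

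*(b) (Increasing rate.) If $N_t=N+\frac1{48}\max\{0,t+1-\lceil T/2\rceil\}$, then $\bar N=N_{T-1}\ge T/96$ and*

$$\mathbb E\operatorname{dist}(x_T)^2\le4D^2e^{-T/(32N)}+\frac{144G^2}{\mu^2\bar N^2}+\frac{96\Sigma^2}{\mu^2\bar N}.$$

*Proof.* See Appendix B. ∎

**Corollary 2.1.** *Let $G=\sigma=0$ and $B\ge2$, and let every client take $K\ge\kappa/(2B)$ steps. Then (2) with $\lambda=1-1/(2B)$ and $\eta=1/(4\mu BK)$ satisfies*

$$\operatorname{dist}(x_T)^2\le4D^2e^{-T/(32B)}.$$

**Corollary 2.2.** *For $\epsilon\le D/4$, the increasing rate achieves $\mathbb E\operatorname{dist}(x_T)^2\le\epsilon^2$ with*

$$T=O\Big(N\log\frac D\epsilon+\frac G{\mu\epsilon}+\frac{\Sigma^2}{\mu^2\epsilon^2}\Big).$$

**Remark.** Corollary 2.1 is part (a) with $N=2B$. Together with Theorem 1, it separates partial calibration quadratically from both FedAvg and SCAFFOLD. When $G>0$, the bound for a constant $\lambda<1$ has an error floor, in line with the bias conjectured in [1]. Part (b) removes the floor by sending $\lambda_t$ to one and the stepsize to zero, both at speed $1/t$.

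### 5.3 Lower bounds

Consider any deterministic algorithm of the following form. In each round, client $i$ adaptively queries $(F_i,\nabla F_i)$ at up to $K_i$ points. All answers are then shared, without any limit on message size. After $T\ge1$ rounds, the algorithm outputs $\hat x$. We take $x_0=0$ and allow the dimension to be large.

**Theorem 3.** *Let $B\ge2$, $\kappa\ge2B^2$, $\max_i\omega_i\le2/3$, $G\ge0$ and $D>0$. For every such algorithm, each inequality below holds on some instance that satisfies Assumptions 1 and 4, has $\mu$-strongly convex $F$, and has $2(F(0)-F_*)/\mu\le D^2$:*

$$\text{(a)}\quad\operatorname{dist}(\hat x)\ge\frac D{\sqrt2}\,e^{-7(T+1)/B};$$

$$\text{(b)}\quad\operatorname{dist}(\hat x)\ge\frac D{\sqrt2}\,e^{-4T\hat K_B/\sqrt\kappa};$$

$$\text{(c)}\quad\operatorname{dist}(\hat x)\ge\frac1e\min\Big\{\frac D{\sqrt2},\frac G{5\mu(T+1)}\Big\},\quad\text{provided }\kappa\ge13(T+1)^2 .$$

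*Proof.* See Appendix C. ∎

**Corollary 3.1.** *Under the conditions of Theorem 3, let $G=\sigma=0$ and $\epsilon\le D/4$. The optimal worst-case number $T_*$ of rounds needed to reach distance $\epsilon$ satisfies, for universal constants $c_1,c_2>0$,*

$$c_1\Big(B+\frac{\sqrt\kappa}{\hat K_B}\Big)\log\frac D\epsilon\ \le\ T_*\ \le\ c_2\Big(B+\frac{\sqrt\kappa}{\hat K_{2B}}\Big)\log\frac D\epsilon .$$

*Proof.* The lower bound follows from (a) and (b).

For the upper bound, discard the clients in $S_{2B}$, whose total weight is $w<1/(4B^2)$. Put $H=\sum_{i\notin S_{2B}}\omega_iF_i$. Cauchy–Schwarz and Assumption 4 give $\|\nabla H-\nabla F\|\le\frac12\|\nabla F\|$, so $H$ and $F$ have the same minimizers. The gradient flow of $F$ converges to a minimizer, and integrating along it gives

$$\tfrac12(F-F_*)\le H-\min H\le\tfrac32(F-F_*).$$

Hence $H/(1-w)$ satisfies our assumptions with parameters $\mu/2$ and $2B$, and its value of $D$ at most doubles. The power mean of order $-2$ of the remaining counts is $\sqrt{1-w}\,\hat K_{2B}$. Apply Theorem 2(a) with Option II. ∎

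**Remark.** If $\omega_1\ge1/B^2$, then $\hat K_B=K_{[2]}$. In that case Option II is optimal up to universal constants for $G>0$ as well, provided $\sigma=0$ and $G/(\mu\epsilon)=O(\sqrt\kappa)$. For much smaller $\epsilon$, accelerated gradient descent is preferable.

Part (b) also limits what one fast device can achieve. With equal weights and $K_1=\dots=K_{M-1}=1$, we have $\hat K_B\le2$ however large $K_M$ is. The arithmetic mean of the step counts therefore cannot govern the linear rate.

## 6 Conclusion

The calibration rate of `FedaGrac` is a momentum parameter. Chosen at distance $\Theta(1/B)$ from one, it gives plain local gradient descent the optimal dependence on dissimilarity. With reweighting and an accelerated local solver, the same mechanism attains the optimal dependence on unequal step counts, up to a factor two in the trimming parameter.

The analysis requires convexity and known problem constants, so it does not cover the neural network experiments of [1]. The lower bounds concern deterministic algorithms. The noise term has no $1/M$ speedup, and we make no optimality claim for it.

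## Appendix A: Proof of Theorem 1

The Hessian of $F$ is $\operatorname{diag}(Ls^2,Lc^2,\mu)\succeq\mu I$. Since $c\ge s$,

$$\tfrac12\sum_\pm\|\nabla F_\pm(x)\|^2=L^2(s^2x_1^2+c^2x_2^2)+\mu^2x_3^2\le B^2\|\nabla F(x)\|^2 .$$

Each $F_\pm$ is convex and $L$-smooth, so the assumptions hold.

**The recursion.** In the first two coordinates, all gradients of $F_\pm$ are multiples of $n_\pm=(s,\pm c)$. Suppose inductively that the global model is $(X_t,0)$ and that $\eta K\nu^{(\pm)}=h_{t-1}n_\pm$, where $h_{-1}=0$. Over one round, the correction displaces client $\pm$ by $(0,\pm\lambda ch_{t-1})$. The component $v_k$ of its local model along $n_\pm$ satisfies

$$v_0=sX_t,\qquad v_{k+1}=(1-\eta L)v_k+\lambda c^2h_{t-1}/K .$$

Therefore, for both clients,

$$h_t=\eta L\sum_{k<K}v_k=(1-\rho)sX_t+(1-\xi)\lambda c^2h_{t-1}.$$

Averaging gives the next model $(X_t-sh_t,0)$. Eliminating $h_t$ proves (3).

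**The roots.** Put $\alpha=(1-\rho)s^2\in(0,B^{-2}]$ and $\beta=\lambda(1-\xi)c^2\in[0,1)$. The characteristic roots satisfy

$$r_1r_2=\beta,\qquad r_1+r_2=1+\beta-\alpha>0,\qquad(1-r_1)(1-r_2)=\alpha .$$

If they are real and distinct, then $0\le r_2\le\sqrt\beta\le r_1<1$. Moreover $X_1/X_0=1-\alpha>r_2$, so the mode $r_1^t$ is present. Otherwise both roots have modulus $\sqrt\beta$. In either case, $\varrho_1=\limsup|X_t|^{1/t}$ satisfies

$$\varrho_1\ge\sqrt\beta,\qquad(1-\varrho_1)(1-\sqrt\beta)\le\alpha .$$

Since $\varrho\ge\varrho_1$ and $1-\sqrt\beta\ge(1-\lambda)/2$, the first bound in (4) follows.

If $K\eta L\ge\sqrt\kappa$, then $\xi\le1/\sqrt\kappa$ and $1-\varrho\le1-\beta\le1-\lambda+\xi+s^2$. Otherwise, the third coordinate, which receives no correction, is multiplied in each round by $(1-\eta\mu)^K\ge1-1/\sqrt\kappa$. This proves the second bound. ∎

## Appendix B: Proof of Theorem 2

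Both schedules satisfy $N_t\ge N$ and $0\le N_t-N_{t-1}\le1/48$. Fix a round and condition on its beginning, including the chosen step counts. We drop the index $t$, mark next-round quantities by $+$, and put $\bar\gamma=1/N_{t-1}$. Then

$$\gamma\le\bar\gamma\le\tfrac14,\qquad\lambda+\bar\gamma=\bar\gamma/\gamma\le1.01,\qquad2(1-\lambda^2)\ge2\cdot\tfrac{47}{48}\bar\gamma\cdot\tfrac74\ge3.4\,\bar\gamma.\tag{6}$$

Define the convex local functions

$$h_i(y)=\begin{cases}\tau_iF_i(y)-\lambda\langle q_i,y\rangle&\text{(Option I)},\\[2pt](\tau_i/\gamma)\,F_i((1-\gamma)u_i+\gamma y)-\lambda\langle q_i,y\rangle&\text{(Option II)}.\end{cases}$$

The client uses unbiased gradients of $h_i$ with variance at most $\sigma_i^2=\tau_i^2\sigma^2$. Since $2\pi_i\ge(K_{[r]}/K_i)^r$, the conditions on $N$ bound the smoothness constant of $h_i$. It is at most $\tau_iL\le K$ in Option I, and at most $\tau_i\gamma L\le K^2/8$ in Option II.

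**Lemma 1 (Local progress).** *For every vector $v$ fixed at the beginning of the round, Option I satisfies*

$$\mathbb E\big[2h_i(y_i)+\|y_i-v\|^2\big]\le2h_i(v)+\|x-v\|^2+\frac{2\sigma_i^2(1+\ln K)}K,$$

*and Option II satisfies*

$$\mathbb E\big[2h_i(y_i)+\|y_i-x\|^2+\|z_i-y_i\|^2+3\|z_i-v\|^2\big]\le2h_i(v)+3\|x-v\|^2+\frac{6\sigma_i^2}K .$$

*Proof.* Write $h=h_i$, and let $y^k,z^k$ be the local iterates.

*Option I.* Conditionally on $y^k$, convexity and smoothness give

$$\mathbb E\|y^{k+1}-v\|^2\le\|y^k-v\|^2-\tfrac2K(h(y^k)-h(v))+\tfrac1{K^2}(\|\nabla h(y^k)\|^2+\sigma_i^2),$$

$$\mathbb Eh(y^{k+1})\le h(y^k)-\tfrac1{2K}\|\nabla h(y^k)\|^2+\tfrac1{2K}\sigma_i^2 .$$

Hence

$$\mathbb E\big[\|y^{k+1}-v\|^2+\tfrac2Kh(y^{k+1})\big]\le\|y^k-v\|^2+\tfrac2Kh(v)+\tfrac{2}{K^2}\sigma_i^2.\tag{7}$$

We pass to the last iterate by the suffix argument of [21]. Let $S_j$ be the mean of $\mathbb Eh(y^k)$ over $k=K-j+1,\dots,K$. Summing (7) over the last $j$ steps with $v=y^{K-j}$ gives $S_j\le\mathbb Eh(y^{K-j})+\sigma_i^2/K$. Therefore $S_j\le S_{j+1}+\sigma_i^2/(K(j+1))$, and so

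$$\mathbb Eh(y^K)=S_1\le S_K+\sigma_i^2(\ln K)/K.$$

Summing (7) over all steps now proves the claim.

*Option II.* This is an estimate-sequence argument, with the noise handled as in [22]. Put $e_k=\Gamma_k-\nabla h(\xi_k)$, $\bar e=\sum_k\alpha_ke_k$ and $\varsigma=\sigma_i^2\sum_k\alpha_k^2\le2\sigma_i^2/K$. Then $\mathbb E\bar e=0$ and $\mathbb E\|\bar e\|^2\le\varsigma$. Define

$$\ell_k(v)=h(\xi_k)+\langle\Gamma_k,v-\xi_k\rangle+\|v-x\|^2,\qquad\Psi_k(v)=\tfrac12\|v-x\|^2+\sum_{j\le k}\alpha_j\ell_j(v).$$

The point $z^k$ minimizes $\Psi_k$. With $\Delta_k=z^k-z^{k-1}$, it follows that

$$\Psi_k(z^k)\ge\Psi_{k-1}(z^{k-1})+\tfrac12\|\Delta_k\|^2+\alpha_k\ell_k(z^k).$$

Let $H=h+\|\cdot-x\|^2$. We have $y^k-\xi_k=(\alpha_k/A_k)\Delta_k$ and $\alpha_k^2/A_k\le4/K^2$. Smoothness and convexity therefore give

$$A_kH(y^k)\le A_{k-1}H(y^{k-1})+\alpha_k\ell_k(z^k)-\alpha_k\langle e_k,z^k-\xi_k\rangle+\tfrac14\|\Delta_k\|^2 .$$

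The term $\langle e_k,z^{k-1}-\xi_k\rangle$ has mean zero, and $-\alpha_k\langle e_k,\Delta_k\rangle\le\alpha_k^2\|e_k\|^2+\frac14\|\Delta_k\|^2$. Summing, with $A_0=0$ and $A_K=1$, yields $\mathbb EH(y_i)\le\mathbb E\Psi_K(z_i)+\varsigma$.

Next, $\Psi_K(v)=\Psi_K(z_i)+\frac32\|v-z_i\|^2$, and $\langle e_k,x-\xi_k\rangle$ has mean zero. By convexity of $h$, every square-integrable random $v$ thus satisfies

$$\mathbb E\big[2h(y_i)+2\|y_i-x\|^2+3\|z_i-v\|^2\big]\le\mathbb E\big[2h(v)+3\|x-v\|^2+2\langle\bar e,v-x\rangle\big]+2\varsigma.\tag{8}$$

Take $v=y_i$ and use $2\langle\bar e,y_i-x\rangle\le\frac12\|\bar e\|^2+2\|y_i-x\|^2$. This gives

$$\mathbb E\|z_i-y_i\|^2\le\mathbb E\|y_i-x\|^2+\varsigma.$$

Adding this to (8) for a fixed $v$ completes the proof. ∎

Define the convex function $\Phi(\mathbf v)=\frac1\mu\big(\sum_i\omega_iF_i(v_i)-F_*\big)$, and put

$$\zeta=\frac{2G\bar\gamma}\mu,\qquad\psi=\Phi(\mathbf u)+\tfrac14\|\mathbf q\|^2+\tfrac12\zeta^2 .$$

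The next lemma is the only place in this proof where Assumption 4 is used. It does not involve $L$.

**Lemma 2 (Error bound).** $\ \psi\ge\frac14\operatorname{dist}(P\mathbf u)^2$.

*Proof.* Put $a=P\mathbf u$ and $\mathbf b=Q\mathbf u$. Let $\hat a$ minimize $F+\frac\mu2\|\cdot-a\|^2$, so that $\nabla F(\hat a)=\mu(a-\hat a)$. Put $r=\|a-\hat a\|$. Linearizing each $F_i$ at $\hat a$ gives

$$\Phi(\mathbf u)\ge\tfrac12\operatorname{dist}(\hat a)^2+r^2+\tfrac1\mu\sum_i\omega_i\langle\nabla F_i(\hat a),b_i\rangle .$$

We have $\omega_i\le2p_i$ and $B\bar\gamma\le1/2$, and (5) gives $\|\mathbf b\|=\bar\gamma\|\mathbf q\|$. By Assumption 4, the last term has absolute value at most

$$\sqrt2\,\|\mathbf b\|\sqrt{G^2/\mu^2+B^2r^2}\le\tfrac1{\sqrt2}\|\mathbf q\|\sqrt{\zeta^2+r^2}\le\tfrac14\|\mathbf q\|^2+\tfrac12(\zeta^2+r^2).$$

Thus $\psi\ge\frac12\operatorname{dist}(\hat a)^2+\frac12r^2\ge\frac14\operatorname{dist}(a)^2$. ∎

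**One round against an arbitrary tuple.** Fix $\mathbf v$, and put $a=P\mathbf v$ and $\mathbf b=Q\mathbf v$. We have $2p_i\tau_i=\omega_i\gamma/\mu$ and $P\mathbf q=0$. In both options, convexity of $\Phi$ gives

$$2\sum_ip_i\big(h_i(y_i)-h_i(v_i)\big)\ge\Phi(\mathbf u^+)-(1-\gamma)\Phi(\mathbf u)-\gamma\Phi(\mathbf v)-2\lambda\langle\mathbf q,Q\mathbf y-\mathbf b\rangle .$$

Average Lemma 1 with weights $p_i$. Its noise terms sum to at most $\delta=\gamma^2\Sigma^2/\mu^2$. This uses $p_i\tau_i^2\le\omega_i\gamma^2/(2\mu^2)$ and, for Option I, the fact that $s\mapsto s(1-\ln s)$ is increasing and concave on $(0,1]$.

Now split the squared distances into their $P$ and $Q$ parts, and use

$$\|Q\mathbf y\|^2-2\lambda\langle\mathbf q,Q\mathbf y\rangle=\|\mathbf q^+\|^2-\lambda^2\|\mathbf q\|^2.$$

In Option II, discard $\|P\mathbf y-x\|^2$ and $3\|Q\mathbf z-\mathbf b\|^2$ from the left side. We obtain

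$$\begin{aligned}&\mathbb E\big[\chi\|x^+-a\|^2+\|\mathbf z-\mathbf y\|^2+\|\mathbf q^+\|^2+\Phi(\mathbf u^+)\big]\\&\qquad\le\chi\|x-a\|^2+\lambda^2\|\mathbf q\|^2+(1-\gamma)\Phi(\mathbf u)+\gamma\Phi(\mathbf v)+\mathbb ER+\delta,\end{aligned}\tag{9}$$

where

$$(\chi,R)=\begin{cases}\big(1,\ -2\langle\mathbf q^+,\mathbf b\rangle\big)&\text{(Option I)},\\\big(3,\ 3\|\mathbf b\|^2-2\lambda\langle\mathbf q,\mathbf b\rangle\big)&\text{(Option II)}.\end{cases}$$

**First comparison: the nearest solution.** Let $\mathbf v$ be the projection of $x$ onto $X_*$. Then $\Phi(\mathbf v)=0$ and $R=0$, so

$$\mathbb E\big[\chi\operatorname{dist}(x^+)^2+\|\mathbf q^+\|^2+\Phi(\mathbf u^+)\big]\le\chi\operatorname{dist}(x)^2+\lambda^2\|\mathbf q\|^2+(1-\gamma)\Phi(\mathbf u)+\delta.\tag{10}$$

**Second comparison: the moving averages.** Let $\mathbf v=\mathbf u$, so that $\mathbf b=-\bar\gamma\mathbf q$ by (5). In Option I, Young's inequality gives $R\le\gamma\|\mathbf q^+\|^2+(\bar\gamma^2/\gamma)\|\mathbf q\|^2$. In Option II, $R=\bar\gamma(3\bar\gamma+2\lambda)\|\mathbf q\|^2$. Set $\iota=1$ in Option I and $\iota=0$ in Option II. By (6), both cases satisfy

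$$R\le\iota\big(\gamma\|\mathbf q^+\|^2-\bar\gamma\|\mathbf q\|^2\big)+2.3\,\bar\gamma\|\mathbf q\|^2 .$$

Put $m=\|x-P\mathbf u\|$. We have

$$x^+-P\mathbf u^+=(1-\gamma)(x^+-P\mathbf u)+\gamma P(\mathbf z-\mathbf y).$$

Convexity of the squared norm and $\chi\gamma\le1-\gamma$ give

$$\chi(1+\gamma)(m^+)^2\le\frac{\chi}{1-\gamma}(m^+)^2\le\chi\|x^+-P\mathbf u\|^2+\|\mathbf z-\mathbf y\|^2.$$

Hence (9) yields

$$\begin{aligned}&\mathbb E\big[\chi(1+\gamma)(m^+)^2+(1-\iota\gamma)\|\mathbf q^+\|^2+\Phi(\mathbf u^+)\big]\\&\qquad\le\chi m^2+(\lambda^2-\iota\bar\gamma+2.3\bar\gamma)\|\mathbf q\|^2+\Phi(\mathbf u)+\delta.\end{aligned}\tag{11}$$

**The potential.** Define

$$\begin{aligned}V&=\chi\operatorname{dist}(x)^2+\chi(1+\bar\gamma)m^2+(2-\iota\bar\gamma)\|\mathbf q\|^2+2\Phi(\mathbf u)+\zeta^2\\&=\chi\operatorname{dist}(x)^2+\chi(1+\bar\gamma)m^2+(\tfrac32-\iota\bar\gamma)\|\mathbf q\|^2+2\psi .\end{aligned}$$

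By Lemma 2, $V\ge\operatorname{dist}(x)^2$. Add (10) and (11), and use (6) and $\zeta^+\le\zeta$. This gives

$$\mathbb EV^+\le V-\gamma\big(\chi m^2+\|\mathbf q\|^2+\Phi(\mathbf u)\big)+2\delta=V-\gamma J+\tfrac12\gamma\zeta^2+2\delta,$$

where $J=\chi m^2+\frac34\|\mathbf q\|^2+\psi$.

Lemma 2 also gives $\operatorname{dist}(x)^2\le(m+2\sqrt\psi)^2\le9m^2+\frac92\psi$. Since $\chi\le3$, it follows that $V\le16J$. Taking total expectations,

$$\mathbb EV_{t+1}\le\Big(1-\frac1{16N_t}\Big)\mathbb EV_t+\frac{3G^2}{\mu^2N_t^3}+\frac{2\Sigma^2}{\mu^2N_t^2}.\tag{12}$$

**Final result.** Initially $V_0\le4D^2+4G^2/(\mu N)^2$. For constant $N_t$, unrolling (12) proves (a), with $\mathbb EV_T$ on the left side.

For (b), put $T_0=\lceil T/2\rceil$. For $t\ge T_0$, multiply (12) by $N_t^3$ and use $N_t^3-N_t^2/16\le N_{t-1}^3$. Summing gives

$$\bar N^3\,\mathbb EV_T\le N^3\,\mathbb EV_{T_0}+(T-T_0)\,\frac{3G^2+2\bar N\Sigma^2}{\mu^2}.$$

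Substitute $T-T_0=48(\bar N-N)$, bound $\mathbb EV_{T_0}$ by (a), and divide by $\bar N^3$. ∎

## Appendix C: Proof of Theorem 3

Parts (a) and (c) adapt the split chain of [8]; a version with a shared minimizer appears in [9]. Part (b) gives the clients chains with different strides, so that all of them can advance by at most the same distance per round.

**A common solution vector.** Index the coordinates by a cycle of length $2n$. Let $|j|$ be the cyclic distance from $j$ to $0$, let $Z$ be the cyclic shift, and put $I_l=\{j:|j|<l\}$. For $\vartheta>0$, define

$$\phi_j=\cosh(\vartheta(n-|j|)),\qquad\varepsilon_m=2\cosh(m\vartheta)-2\ge m^2\vartheta^2,\qquad C_m=(2+\varepsilon_m)I-Z^m-Z^{-m}.$$

For any fixed $m,l\ge1$ and all sufficiently large $n$, the following properties hold.

1. The matrices $C_m$ commute, and $\varepsilon_mI\preceq C_m\preceq(4+\varepsilon_m)I$.
2. The vector $C_m\phi$ is supported in $I_m$. This follows from the addition formula for $\cosh$.
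3. We have $\|\phi-Z^m\phi\|^2\le\varepsilon_m\|\phi\|^2$, and hence $\langle\phi,C_m\phi\rangle\le2\varepsilon_m\|\phi\|^2$. Indeed, $\phi_j/\phi_{j+m}\in[e^{-m\vartheta},e^{m\vartheta}]$ implies $(\phi_j-\phi_{j+m})^2\le\varepsilon_m\phi_j\phi_{j+m}$.
4. The part of $\phi$ outside $I_l$ has norm at least $e^{-\vartheta l}\|\phi\|$. Indeed, the squared ratio tends to $2e^{-2\vartheta l}/(1+e^{-2\vartheta})>e^{-2\vartheta l}$ as $n\to\infty$.

In each instance below, the minimizer $x_*$ is a multiple of $\phi$.

**Reduction to supports.** Suppose each query slot of the algorithm, and the output, is assigned a *level* with the following property. Whenever the answer to a slot of level $l'$ is available to a slot of level $l$, we have $l'\le l$, and the answering gradient maps vectors supported in $I_{l'}$ to vectors supported in $I_l$.

We use the resisting-oracle argument [23]. In dimension at least $2n+T\sum_iK_i+1$, replace $F_i$ by

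$$F_i(U^\top x)+\tfrac\mu2\|x-UU^\top x\|^2,$$

where $U$ has orthonormal columns. This preserves all the required properties of the instance.

For $l=0,1,\dots$ in turn, choose the columns indexed by $I_l\setminus I_{l-1}$ orthogonal to the earlier columns and to all queries of level below $l$. Treat the output as a query. The queries of level $l$ are then determined, in their order of execution, because the answers they use involve only columns already chosen.

Thus, if the output has level $l$, then $U^\top\hat x$ is supported in $I_l$. Property 4 gives

$$\operatorname{dist}(\hat x)\ge e^{-\vartheta l}\|x_*\|.\tag{13}$$

**Part (a).** Since $\max_i\omega_i\le2/3$, the clients can be split into two groups of weights $w_0,w_1\ge1/3$. Put $\ell=\mu(B^2-3)/12\ge\mu B^2/48$ and choose $\vartheta$ so that $\ell\varepsilon_1=\mu$. Then $\vartheta\le7/B$.

Let $A=\ell C_1$. Expanding the squares shows that

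$$\langle x,Ax\rangle=\ell\sum_{\text{edges }\{j,k\}}\phi_j\phi_k\Big(\frac{x_j}{\phi_j}-\frac{x_k}{\phi_k}\Big)^2+2\ell\Big(\cosh\vartheta-\frac{\phi_1}{\phi_0}\Big)x_0^2 .$$

Assign each edge joining distances $k$ and $k+1$ to group $k\bmod2$. Assign the last term, which is nonnegative, to group $0$. This writes $A=A^{(0)}+A^{(1)}$ with $A^{(g)}\succeq0$ and $A^{(g)}\phi$ supported in $I_1$.

For client $i$ in group $g$, put

$$A_i=A^{(g)}/w_g,\qquad F_i(x)=\tfrac12\langle x-x_*,A_i(x-x_*)\rangle,\qquad\|x_*\|=D/\sqrt2 .$$

Then $\|A_i\|\le3(4\ell+\mu)=B^2\mu\le L$ and $A\succeq\mu I$. Assumption 4 holds with $G=0$, because for every $e$,

$$\sum_i\omega_i\|A_ie\|^2\le B^2\mu\langle e,Ae\rangle\le B^2\|Ae\|^2 .$$

Property 3 gives $2(F(0)-F_*)/\mu\le D^2$.

For $l\ge1$ with $l\equiv g\pmod2$, no edge of group $g$ leaves $I_l$, so its gradients preserve support in $I_l$. In round $t=1,\dots,T$, give all slots of group $g$ the level in $\{t,t+1\}$ that has parity $g$. Give the output level $T+1$. Now (13) proves (a).

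**Part (b).** Scan the clients from slowest to fastest, closing a group as soon as its weight reaches $1/B^2$. Let $w_g$ and $k_g$ be the weight and the largest step count of group $g$. Clients left over at the end receive the zero function.

The last member of group $g$ contributes at most $w_g/k_g^2$ to $\hat K_B^{-2}$. The clients after it that precede the next such last member, or are left over, have total weight below $1/B^2\le w_g$ and counts at least $k_g$. The clients before the first last member form $S_B$. Therefore

$$\hat K_B^{-2}\le2\sum_gw_g/k_g^2 .$$

Let $W$ be a common multiple of the $k_g$, and put $m_g=W/k_g$. Choose $\vartheta$ so that $\frac L8\sum_gw_g\varepsilon_{m_g}=\mu$. Since $\varepsilon_m\ge m^2\vartheta^2$, we get $\vartheta W\le4\hat K_B/\sqrt\kappa$.

Give the clients of group $g$ the function $\frac12\langle x-x_*,A_g(x-x_*)\rangle$, where $A_g=\frac L8C_{m_g}$ and $\|x_*\|=D/\sqrt2$. Then $F$ is $\mu$-strongly convex and $\|A_g\|\le L/2+\mu B^2\le L$. Property 3 bounds the initial gap as before. On a common eigenvector, the eigenvalues $a_g\ge0$ of the $A_g$ satisfy

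$$\sum_gw_ga_g^2\le B^2\sum_gw_g^2a_g^2\le B^2\Big(\sum_gw_ga_g\Big)^2,$$

so Assumption 4 holds with $G=0$.

By Property 2, a gradient of group $g$ maps support in $I_l$ to support in $I_{l+m_g}$. Give the $k$-th slot of such a client in round $t$ the level $(t-1)W+(k-1)m_g$. Give the slots of leftover clients the level $(t-1)W$, and the output the level $TW$. This assignment is valid because $K_im_g\le W$ within group $g$. Now (13) proves (b).

**Part (c).** Assume $G>0$, since otherwise there is nothing to prove. Use the groups and edge assignment of part (a). Put

$$\vartheta=\frac1{T+1},\qquad\ell=\frac{\mu}{\varepsilon_1}\le\mu(T+1)^2,\qquad\|x_*\|=\min\Big\{\frac D{\sqrt2},\frac G{5\mu(T+1)}\Big\}.$$

Let $\partial_gx$ list the differences of $x$ along the edges of group $g$, so that $\|\partial_g\|\le2$. Let $H$ be the Huber function that equals $\frac\ell2\|z\|^2$ for $\ell\|z\|\le G/5$ and continues radially with slope $G/5$. For client $i$ in group $g$, put

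$$F_i(x)=\tfrac\mu2\|x\|^2-\langle\ell C_1x_*,x\rangle+H(\partial_gx)/w_g .$$

Each $F_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+12\ell\le L$. Moreover,

$$\sum_i\omega_i\|\nabla F_i-\nabla F\|^2\le\sum_g\frac4{w_g}\cdot\frac{G^2}{25}\le G^2,$$

so Assumption 4 holds.

By Property 3, $\ell\|\partial_gx_*\|\le\sqrt{\ell\mu}\,\|x_*\|\le G/5$. Thus both $0$ and $x_*$ lie in the region where $F$ equals $\frac\ell2\langle x-x_*,C_1(x-x_*)\rangle$ up to a constant, and $\nabla F(x_*)=0$. Hence $x_*$ is the minimizer and the initial gap is as required.

The linear term is supported in $I_1$, and $\nabla H(z)$ is a multiple of $z$. The levels of part (a) therefore remain valid, and (13) gives $\operatorname{dist}(\hat x)\ge\|x_*\|/e$. ∎
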